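# Limits of Pulse Shaping for Bandlimited Gaussian Channels at Large Peak-to-Average-Power Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider signals for the bandlimited Gaussian channel that superpose $k$ pulse amplitude modulated streams, each with its own pulse and symbol rate and with independent, symmetrically distributed symbols. We determine the peak-to-average-power ratio (PAPR) that such signals need to come within $\delta$ of Shannon's formula, at any fixed SNR, as $\delta\to0$. If the total symbol rate is at most the Nyquist rate, this PAPR is asymptotic to that of the discrete-time channel multiplied by $(\frac{4}{\pi^2}\log\frac1\delta)^2$ for one pulse and by $(\frac{8}{\pi^2}\log\log\frac1\delta)^2$ for two, with one more logarithm for each further pulse. Faster signaling gains at most a constant factor, and $\log^*(1/\delta)+O(1)$ pulses are necessary and sufficient to keep the multiplier bounded. For the single-pulse capacity bound of Wang, Zhou and Zhang, we find the loss of the best pulse at large PAPR up to a constant factor. Pulses with nonnegative spectrum, including all those they used, asymptotically need 3.92 dB more PAPR than a pulse with suitable nonlinear phase.

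## I. Introduction

The bandlimited Gaussian channel (BLGC) of Shannon [1] is
$$Y(t)=X(t)+Z(t),\tag{1}$$
where the input and the white Gaussian noise occupy the band $[-W,W]$. We measure time in Nyquist intervals, so that $W=1/2$, and information in nats. With average power (AP) at most one and noise power $1/\rho$, the capacity is
$$C_{\rm AP}(\rho)=\tfrac12\log(1+\rho).\tag{2}$$
The PAPR-BLGC has the further constraint $X^2(t)\le r$ for all $t$.

The classical way to meet a peak constraint is pulse amplitude modulation (PAM) with bounded i.i.d. symbols [1], [2]. For a unit-energy pulse $g$, let
$$\mathcal G=\exp\int_{-1/2}^{1/2}\log|\hat g(f)|^2\,df,\qquad \mathcal S=\sup_t\sum_n|g(t-n)|.\tag{3}$$
Wang, Zhou and Zhang [3] showed that PAM achieves $C_{\rm AP}(\eta_g(r)\rho)$ on the PAPR-BLGC, with the pre-SNR factor
$$\eta_g(r)=\mathcal G\,\nu\!\left(\frac{\sqrt r}{\mathcal S}\right),\qquad \nu(a)=\max_{|X|\le a,\ \mathbf EX^2\le1}\frac{e^{2h(X)}}{2\pi e}.\tag{4}$$
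They optimized several families of pulses numerically, showed that $\eta_g(r)$ can be made to tend to one as $r\to\infty$, and left the optimal pulse open. Related tradeoffs for optical intensity channels were evaluated in [4], [5]. Volume methods [6], [7] follow a different route, which does not require independent symbols.

The natural benchmark is the discrete-time Gaussian channel (DTGC) with constraints $\mathbf EX^2\le1$ and $X^2\le r$ [8]. Let $r_{\rm DT}(\delta)=r_{\rm DT}(\delta,\rho)$ be the least $r$ for which its capacity is at least $C_{\rm AP}(\rho)-\delta$. By Polyanskiy and Wu [9, Theorem 4], the gap to (2) lies between $e^{-Cr}$ and $e^{-cr}$ for large $r$, with $c,C>0$ depending on $\rho$. Hence
$$r_{\rm DT}(\delta)\asymp\log(1/\delta),\tag{5}$$
where $\asymp$ denotes equality up to constant factors. The DTGC capacity bounds that of the PAPR-BLGC from above [1], [3].

The bound (4) makes one pulse serve the whole band. In this paper we ask what each additional pulse shape is worth. We consider ensembles
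$$X(t)=\sum_{i=1}^k\sum_{n\in\mathbb Z}X_{i,n}\,g_i(t-n/R_i)\tag{6}$$
with independent symmetric symbols, identically distributed within each stream. For fixed $k$ and $\rho$, and $\sum R_i\le1$, we prove that the least PAPR at which (6) achieves $C_{\rm AP}(\rho)-\delta$ is asymptotic to
$$r_{\rm DT}(\delta)\times\begin{cases}\left(\frac{4}{\pi^2}\log\frac1\delta\right)^2,&k=1,\\[4pt] \left(\frac{8}{\pi^2}\log^{(k)}\frac1\delta\right)^2,&k\ge2,\end{cases}\tag{7}$$
where $\log^{(k)}$ is the $k$-fold logarithm. For unrestricted symbol rates, (7) holds up to constant factors.

Thus the least gap to (2) at PAPR $r$ is $e^{-\Theta(r^{1/3})}$ with one pulse, $e^{-\Theta(r/\log^2r)}$ with two, and $e^{-\Theta(r/(\log\log r)^2)}$ with three. No fixed number of pulses attains the order $e^{-\Theta(r)}$ of the capacity itself. We are not aware of earlier converse bounds of this kind over all pulses.

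In Sec. II we optimize (4) over all pulses for large $r$. In Sec. III we prove (7) and its extension to all symbol rates, uniformly in $k$. Sec. IV concludes.

## II. Single-Pulse Bounds for PAPR-BLGC

A *pulse* is a real $\mathcal L_2$ function $g$ whose transform $\hat g(f)=\int g(t)e^{-2\pi\mathrm jft}dt$ vanishes outside $[-\frac12,\frac12]$. Throughout, $\delta$ is sufficiently small, $L=\log(1/\delta)$, and $Z_0$ is a standard normal variable. The positive constants $c,C$ may change from line to line. They are absolute in this section and depend only on $\rho$ in Sec. III.

### A. A Pulse With Nonlinear Phase

The sidelobes of a pulse with a sharp band edge resemble $\sin(\pi t+\theta)/(\pi t)$, where $\theta$ is the phase of the spectrum at distance $1/|t|$ from the edge. If $\theta$ is constant, there is an instant at which all sidelobes add at their maxima. Turning $\theta$ slowly through $\pi$ replaces the maximum of $|\sin|$ by its mean.

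Let $\chi(x)=\sin(\frac\pi4(1+x))$ on $[-1,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. Then
$$\chi^2(x)+\chi^2(-x)=1,\qquad \int_{-1}^1\log\chi=-2\log2.$$
For $0<\epsilon\le1/32$ put $\ell=\log\frac1{8\epsilon}>1$ and
$$A(\xi)=\chi(\xi/\epsilon)\,e^{\mathrm j\theta(\xi)},\qquad \theta(\xi)=\begin{cases}\pi,&\xi\le\epsilon,\\ \frac\pi\ell\log\frac1{8\xi},&\epsilon\le\xi\le\frac18,\\ 0,&\xi\ge\frac18.\end{cases}\tag{8}$$

*Lemma 1:* Let $\frac12\le R\le1$ and $\frac R2-\epsilon\le f_0\le\frac R2$. Let $u$ be the real function with $\hat u(f)=A(f_0-f)$ for $f\ge0$. Then
$$\sup_t\sum_n|u(t-n/R)|\le\frac4{\pi^2}R\ell+C.$$
If $\theta$ is replaced by zero, the same holds with $2/\pi$ in place of $4/\pi^2$.

*Proof:* Since $A(f_0)=1$, integration by parts gives
$$u(t)=\frac{{\rm Im}\big(e^{2\pi\mathrm jf_0t}J(t)\big)}{\pi t},\qquad J(t)=\int A'(\xi)e^{-2\pi\mathrm j\xi t}d\xi.$$
On $(-\epsilon,\epsilon)$ we have $|A'|\le C/\epsilon$. On $(\epsilon,\frac18)$ we have $|A'|\le C/(\ell\xi)$ and $|A''|\le C/(\ell\xi^2)$. Elsewhere $A'=0$, and the total variation of $A'$ is at most $C/\epsilon$. Hence $|u(t)|\le C/(\epsilon t^2)$. Also $|u|\le\|\hat u\|_1\le2$. On a lattice of spacing $1/R$, the points with $|t|<8$ or $|t|>1/\epsilon$ therefore contribute $O(1)$.

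For $8\le|t|\le1/\epsilon$, split $J(t)$ at $\xi=1/|t|$. Below this point, replacing the exponential by one gives $A(1/|t|)$, with error at most
$$2\pi|t|\int_{-\epsilon}^{1/|t|}|\xi A'(\xi)|\,d\xi=O(\epsilon|t|+1/\ell).$$
Above it, integration by parts bounds the integral by $C/\ell$. Since $2\pi f_0t=\pi Rt+O(\epsilon|t|)$,
$$u(t)=\frac{\sin(\pi Rt+\theta(1/|t|))}{\pi t}+O\!\left(\epsilon+\frac1{\ell|t|}\right).\tag{9}$$
The error terms sum to $O(1)$. On the lattice, $\pi Rt$ equals a constant $\alpha$ modulo $\pi$. The function $|\sin(\alpha+\theta(1/t))|/(\pi t)$ has total variation $O(1)$ on $[8,1/\epsilon]$. Up to $O(1)$, the main terms therefore contribute
$$2R\int_8^{1/\epsilon}\frac{|\sin(\alpha+\theta(1/t))|}{\pi t}\,dt=\frac{2R\ell}{\pi^2}\int_0^\pi|\sin(\alpha+\theta)|\,d\theta=\frac4{\pi^2}R\ell.$$
For $\theta\equiv0$, bound $|\sin|$ by one instead. ∎

### B. Peak Lower Bound

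Let $w(\xi)=(1-3\xi)/\xi$ on $(0,\frac13)$. We use Hardy's inequality [10]: if $F\in\mathcal L_1$ and $\hat F(\xi)=0$ for $\xi\le0$, then
$$\int_0^\infty|\hat F(\xi)|\frac{d\xi}\xi\le\pi\|F\|_1.$$
Lower bounds on an $\mathcal L_1$ norm in terms of the highest frequencies go back to Sidon, and the arctangent device below is classical. We give a proof because we need the exact constants. They are the ones familiar from the Lebesgue constants of Fourier series and of trigonometric interpolation.

*Lemma 2:* Every integrable pulse satisfies
$$\mathcal S\ge\|g\|_1\ge\frac4{\pi^2}\int_0^{1/3}|\hat g(\tfrac12-\xi)|\,w(\xi)\,d\xi.\tag{10}$$
If $\hat g\ge0$, then also
$$\mathcal S\ge\frac2\pi\int_0^{1/3}\hat g(\tfrac12-\xi)\,w(\xi)\,d\xi.\tag{11}$$

*Proof:* Averaging over $t$ in (3) gives $\mathcal S\ge\|g\|_1$. Let $K\ge0$ be the Fejér kernel with $\hat K(\xi)=(1-3|\xi|)_+$, and let $F=K*(g\,e^{\mathrm j\pi t})$. Then $\hat F(\xi)=\hat K(\xi)\hat g(\xi-\frac12)$ vanishes for $\xi\le0$. By Hardy's inequality, the integral in (10) is at most $\pi\|F\|_1$.

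Choose $\phi$ with $|\phi|\le1$ and $F\phi=|F|$, and put $B=e^{\mathrm j\pi t}(K*\phi)$. Then $|B|\le1$, the spectrum of $B$ lies in $[\frac16,\frac56]$, and $\int gB=\|F\|_1$. For $m\ge3$ the integrable function $gB^m$ has spectrum in $[0,\infty)$. Its transform is continuous, so $\int gB^m=0$. The power series of the arctangent now gives
$$\int g\arctan(sB)=s\|F\|_1,\qquad0<s<1.$$
Since $g$ is real and $|{\rm Re}\arctan z|<\pi/4$ for $|z|<1$, we get $\|F\|_1\le\frac\pi4\|g\|_1$. This proves (10).

If $\hat g\ge0$, the sampling theorem gives
$$\hat g(\tfrac12-\xi)=\sum_n(-1)^ng(n+\tfrac12)\sin((2n+1)\pi\xi),\qquad0<\xi<\tfrac12.$$
The integrals of $\sin((2n+1)\pi\xi)/\sin\pi\xi$ over $[x,\frac12]$ are bounded uniformly in $n$ and $x$, and tend to $\pm\frac12$ as $x\downarrow0$. Thus $\int_0^{1/2}\hat g(\frac12-\xi)/\sin(\pi\xi)\,d\xi\le\mathcal S/2$, which implies (11). ∎

We shall combine Lemma 2 with the following fact. If $\mu(\xi)\ge0$, $q>0$ and $C_0\ge0$, then
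$$\int_0^{1/3}(1-\mu)_+^2\le C_0q\quad\Longrightarrow\quad\int_0^{1/3}\mu w\ge\log\frac1q-3-\sqrt{C_0}.\tag{12}$$
This is trivial for $q\ge\frac13$. Otherwise integrate over $[q,\frac13]$, where $\int w\ge\log\frac1q-3$ and $\int w^2\le1/q$, and apply the Cauchy–Schwarz inequality.

### C. Pulse Optimization

*Proposition 1:* The infimum of $\mathcal S$ over unit-energy pulses with $\mathcal G\ge1-\delta$ is
$$\kappa\log(1/\delta)+O(1)\qquad(\delta\to0),\tag{13}$$
with $\kappa=4/\pi^2$. Over pulses with $\hat g\ge0$, (13) holds with $\kappa=2/\pi$.

*Proof:* Apply Lemma 1 with $R=1$, $\epsilon=\delta/6$ and $f_0=\frac12-\epsilon$. The pulse $u$ has energy $1-2\epsilon$, and $\int\log|\hat u|^2=-8\epsilon\log2\ge-\delta$. Normalizing it gives both upper bounds.

Conversely, $(x-1)^2\le x^2-1-\log x^2$ for $x>0$. Hence $\int(|\hat g|-1)^2\le\log(1/\mathcal G)\le2\delta$. Now apply Lemma 2 and (12) with $q=\delta$. ∎

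*Proposition 2:* As $r\to\infty$, with suprema over unit-energy pulses,
$$1-\sup_g\eta_g(r)\asymp r^{-1/18}e^{-(\pi^4r/32)^{1/3}},\qquad 1-\sup_{\hat g\ge0}\eta_g(r)\asymp r^{-1/18}e^{-(\pi^2r/8)^{1/3}}.\tag{14}$$

*Proof:* Let $p(a)=\Pr(|Z_0|>a)$. If $|X|\le a$ and $\mathbf EX^2\le1$, then
$$h(Z_0)-h(X)\ge D(X\|Z_0)\ge-\log(1-p(a)),$$
so $\nu(a)\le(1-p(a))^2$. In the other direction, condition $Z_0$ on $|Z_0|\le a-1/a$ and rescale it to unit variance. For large $a$ the result is bounded by $a$. Its entropy deficit is the divergence of the conditioned variable from the closest Gaussian, which is at most $-\log(1-p(a-1/a))$. Therefore
$$1-\nu(a)\asymp p(a)\asymp a^{-1}e^{-a^2/2}\qquad(a\to\infty).\tag{15}$$

Put $\Lambda=(r/2\kappa^2)^{1/3}$ and choose $\delta$ so that $L=\Lambda+\frac16\log\Lambda$. If $a=\sqrt r/(\kappa L+O(1))$, then $a^2/2=\Lambda-\frac13\log\Lambda+O(1)$, and (15) gives $1-\nu(a)\asymp\delta$. The pulse of Proposition 1 therefore has $1-\eta_g(r)\le C\delta$.

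Any pulse in the class has either $\mathcal G<1-\delta$ or $\mathcal S\ge\kappa L-C$. Both factors in (4) are at most one and $\nu$ is nondecreasing, so in either case $1-\eta_g(r)\ge c\delta$. Finally, $\delta=\Lambda^{-1/6}e^{-\Lambda}$. ∎

*Remark:* All pulses in [3, Table I] have nonnegative spectrum. To reach the same pre-SNR factor $1-\delta$, even the best such pulse asymptotically needs $\pi^2/4$ times the PAPR of the pulse (8), which is 3.92 dB more.

## III. Multi-Pulse Bounds for PAPR-BLGC

We now fix $\rho>0$, put $\tau=\rho/(1+\rho)$, and turn from the bound (4) to actual information rates. As in [1], [3], let $\mathbf X$ and $\mathbf Y=\mathbf X+\mathbf Z$ be the $N$ Nyquist samples in a window centered at the origin, where $\mathbf Z$ has i.i.d. $\mathcal N(0,1/\rho)$ entries. The information rate is
$$\mathcal I=\limsup_{N\to\infty}\frac1NI(\mathbf X;\mathbf Y).$$

In (6), the $g_i$ are arbitrary pulses and the $R_i$ are arbitrary positive reals. The symbols are mutually independent, symmetric about zero, and identically distributed within each stream. We scale them to unit variance and write
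$$a_i={\rm ess\,sup}\,|X_{i,0}|\ge1,\qquad E_i=\|g_i\|_2^2,\qquad P_i=R_iE_i,\qquad \Phi=\sum_iR_i|\hat g_i|^2.$$
By independence and symmetry, the PAPR constraint $r$ is equivalent to
$$\sum_iP_i\le1,\qquad\sup_t\sum_ia_i\sum_n|g_i(t-n/R_i)|\le\sqrt r.\tag{16}$$

Let $r_k(\delta)$ be the infimum of $r$ over ensembles with at most $k$ streams and $\mathcal I\ge C_{\rm AP}(\rho)-\delta$. Let $r_k^{\rm N}(\delta)\ge r_k(\delta)$ be the same infimum under the restriction $\sum R_i\le1$. Put $L_1=L$, $L_{i+1}=\max\{1,\log L_i\}$, and
$$s_1=\frac4{\pi^2}L_1,\qquad s_k=\frac8{\pi^2}L_k\quad(k\ge2).\tag{17}$$
The least $i$ with $L_i=1$ is denoted by $\log^*(1/\delta)$.

Apart from (5), we need only the following property of the DTGC.

*Lemma 3:* If $\delta\to0$, $\delta'/\delta\to1$ and $\rho'\to\rho$, then $r_{\rm DT}(\delta',\rho')/r_{\rm DT}(\delta,\rho)\to1$.

*Proof:* The gap of a scalar input $X$ to (2) is
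$$\Gamma(X,\tau)=h(Z_0)-h(\sqrt\tau X+\sqrt{1-\tau}\,Z_0).$$
The entropy power inequality gives $\Gamma(X,\lambda\tau)\le\lambda\Gamma(X,\tau)$ for $0<\lambda<1$.

Suppose $|X|\le a$, $\mathbf EX^2\le1$ and $\Gamma(X,\tau)\le\delta$. Fix $0<\beta<1$ and let $X'=\sqrt{1-\beta}\,X+\sqrt\beta\,Z_1$, with $Z_1$ an independent standard normal variable. With $\tau'=\rho'/(1+\rho')$, eventually
$$\Gamma(X',\tau')=\Gamma(X,(1-\beta)\tau')\le(1-\beta/2)\delta.$$

We truncate as in [9]. The event $\mathcal E=\{|Z_1|>2\sqrt L\}$ has probability at most $\delta^2$. By the chain rule, conditioning on its complement lowers the mutual information by at most
$$H(1_{\mathcal E})+\tfrac{\rho'}2\mathbf E[X'^2;\mathcal E]=O(L\delta^2).$$
The conditioned input has power at most one, amplitude at most $a+2\sqrt{\beta L}$, and eventually gap at most $\delta'$. Since $\beta$ is arbitrary,
$$\sqrt{r_{\rm DT}(\delta',\rho')}\le\sqrt{r_{\rm DT}(\delta,\rho)}+o(\sqrt L).$$
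The same argument applies with the two pairs exchanged, and (5) completes the proof. ∎

### A. Information Rate Lower Bound

A unit-energy stream of rate $R$ occupying a band of width of order $R$ has amplitude of order $\sqrt R$. A sharp spectral edge is therefore cheap when a slow stream carries it. We let successively slower streams fill the band toward its edge, and cancel aliasing between neighbors as in the constructions of Meyer, Coifman–Meyer and Laeng (see [11], [12]).

Take integers $1=M_1<M_2<\dots<M_k$, with $M_i\ge4$ for $i\ge2$ and $\sum_{i\ge2}1/M_i\le\frac12$. Put
$$b_k=1,\qquad b_{i-1}=b_i(1-1/M_i),\qquad R_i=b_i-b_{i-1}.$$
Then $b_0=0$, $\sum R_i=1$, and both $b_{i-1}$ and $b_i$ are integer multiples of $R_i$. Moreover
$$\frac1{2M_i}\le R_i\le\frac1{M_i},\qquad R_{i+1}=\frac{b_i}{M_{i+1}-1}\le R_i.$$

For $i<k$ let $\epsilon_i=R_{i+1}/8$ and $f_i=b_i/2$. Choose $0<\epsilon_k\le R_k/32$ and let $f_k=\frac12-\epsilon_k$. The intervals $[f_i-\epsilon_i,f_i+\epsilon_i]$ are disjoint. Let $u_1$ be the function of Lemma 1 with $(R,\epsilon,f_0)=(R_1,\epsilon_1,f_1)$. For $i\ge2$ let $u_i$ be the real function with
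$$\hat u_i(f)=\mathrm j^{\,i-1}\chi\!\left(\frac{f-f_{i-1}}{\epsilon_{i-1}}\right)\chi\!\left(\frac{f_i-f}{\epsilon_i}\right),\qquad f\ge0.\tag{18}$$
The pulses are $g_i=u_i/\sqrt{R_i}$, so that
$$\Phi(f)=\chi^2\!\left(\frac{f_k-|f|}{\epsilon_k}\right)\le1,\qquad\int_{-1/2}^{1/2}\log\Phi=-8\epsilon_k\log2.\tag{19}$$

*Lemma 4:* Let all symbols have the law of a bounded symmetric variable that achieves mutual information $I_0$ on the DTGC with noise variance $1/\rho$. With the pulses above,
$$\mathcal I\ge I_0-3\epsilon_k,\tag{20}$$
$$\sup_t\sum_{i,n}|g_i(t-n/R_i)|\le\frac4{\pi^2}\log\frac1{\epsilon_1}+C+C\sum_{i=2}^k\sqrt{R_i}\,\log\frac1{\epsilon_i}.\tag{21}$$

*Proof:* Poisson summation gives
$$\sum_ng_i(s-\tfrac n{R_i})\,g_i(t-\tfrac n{R_i})=\sum_{l\in\mathbb Z}\int\hat u_i(f)\,\hat u_i(lR_i-f)\,e^{2\pi\mathrm j(fs+(lR_i-f)t)}df.$$
The positive part of the support of $\hat u_i$ lies in $[\frac{b_{i-1}}2-\frac{R_i}8,\frac{b_i}2+\frac{R_i}8]$, an interval shorter than $R_i$. A term with $l>0$ can thus be nonzero only if both arguments are positive and $lR_i\in\{b_{i-1},b_i\}$.

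The term of stream $k$ at $b_k=1$ vanishes. For $i<k$, write $f=b_i/2+x$. At $b_i$, the product of spectra for stream $i$ is $(-1)^{i-1}\chi(x/\epsilon_i)\chi(-x/\epsilon_i)$, and that for stream $i+1$ is its negative. This includes $i=1$, because $\theta=\pi$ on the roll-off. Negative $l$ give the complex conjugates. Only $l=0$ survives the sum over $i$, so
$$\sum_{i,n}g_i(s-\tfrac n{R_i})\,g_i(t-\tfrac n{R_i})=\int\Phi(f)e^{2\pi\mathrm jf(s-t)}df.\tag{22}$$

Let $\mathbf v_{i,n}\in\mathbb R^N$ be the samples of $g_i(\cdot-n/R_i)$ in the window. By (22), $\mathbf Y$ has the law of
$$\sum_{i,n}(X_{i,n}+Z_{i,n})\mathbf v_{i,n}+\mathbf Z',$$
where the $Z_{i,n}$ are i.i.d. $\mathcal N(0,1/\rho)$ and $\mathbf Z'$ is independent Gaussian noise with spectrum $(1-\Phi)/\rho$.

The Zamir–Feder inequality [13] states that the entropy of a linear image of finitely many independent variables does not increase when they are replaced by independent Gaussians of the same entropies. Dropping independent summands also does not increase entropy. Apply both facts to finite partial sums and pass to the limit. Each $X_{i,n}+Z_{i,n}$ has entropy power $e^{2I_0}/\rho$, so
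$$I(\mathbf X;\mathbf Y)\ge NI_0+\tfrac12\log\det\sum_{i,n}\mathbf v_{i,n}\mathbf v_{i,n}^{\mathsf T}.$$
The matrix is Toeplitz with symbol $\Phi$. Szegő's theorem and (19) give (20).

For $i\ge2$, we have $\|\hat u_i\|_1\le CR_i$. The total variations of $\hat u_i$ and $\hat u_i'$ are at most $C$ and $C/\epsilon_i$. Hence
$$|u_i(t)|\le C\min\{R_i,\ 1/|t|,\ 1/(\epsilon_it^2)\}.$$
Summing over a lattice of spacing $1/R_i$ gives at most $CR_i\log(1/\epsilon_i)$. Together with Lemma 1 this proves (21). ∎

### B. Pulse Optimization

We choose each rate small enough to pay for the next roll-off in (21).

*Proposition 3:* As $\delta\to0$, uniformly in $k\ge1$,
$$r_k^{\rm N}(\delta)\le(1+o(1))\,(s_k+C)^2\,r_{\rm DT}(\delta).\tag{23}$$

*Proof:* We may assume $k\le\log^*(1/\delta)$, since $s_k$ is constant from there on. Take $\epsilon_k=\delta/L$ and a DTGC input with gap at most $\delta(1-3/L)$. By concavity of mutual information it can be taken symmetric, and by Lemma 3 its peak power can be taken to be $(1+o(1))r_{\rm DT}(\delta)$. Its variance is at most one and can be absorbed in the pulses. Then (19) gives the AP constraint and (20) gives the required rate. For $k=1$, (21) completes the proof.

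For $k\ge2$ take
$$M_2=\lceil4L_{k-1}^2\rceil,\qquad M_i=\lceil4L_{k+1-i}^3\rceil\quad(3\le i\le k).$$
The numbers $L_{k-1},L_{k-2},\dots,L_1$ exceed one and at least double at each step, so these integers are admissible. So is $\epsilon_k$, because $R_k\ge1/(10L^3)$.

We have $\log(1/\epsilon_1)\le2L_k+C$ and $\log(1/\epsilon_i)\le CL_{k+1-i}$. In the sum in (21), the term $i=2$ is thus at most $C$, and the terms $i\ge3$ are at most $CL_{k+1-i}^{-1/2}$. Their total is bounded independently of $k$, so (21) is at most $s_k+C$. ∎

*Remark:* With one pulse, signaling at the Nyquist rate without intersymbol interference forces an unbounded peak [3]–[5]. Infinitely many pulses remove this obstruction. Take $M_i=4^{i-1}$, $b_i=\prod_{l>i}(1-1/M_l)$, $f_i=b_i/2$ and $\epsilon_i=R_{i+1}/8$ for all $i\ge1$.

The cancellation behind (22) gives Parseval's identity for functions with smooth spectrum compactly supported in $(-\frac12,\frac12)$, and hence for all pulses. Each $g_i$ has unit energy, so the functions $g_i(\cdot-n/R_i)$ form an orthonormal basis of the bandlimited space. By (21), the sum of their absolute values is uniformly bounded. This is related to the known uniform isomorphism between polynomial spaces with the supremum norm and $\ell_\infty^n$ [14, Ch. III.E].

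### C. Information Rate Upper Bound

We return to an arbitrary ensemble satisfying (16), and keep the notation $\mathbf v_{i,n}$. Let $I_i(x)=I(X_{i,0};\sqrt x\,X_{i,0}+Z_0)$. Averaging (16) over $t$ gives
$$\sum_ia_iR_i\|g_i\|_1\le\sqrt r.\tag{24}$$

*Lemma 5:* For every set $\mathcal A$ of streams,
$$\mathcal I\le\sum_{i\in\mathcal A}R_iI_i(\rho E_i)+C_{\rm AP}\Big(\rho\sum_{i\notin\mathcal A}P_i\Big).\tag{25}$$
If $\mathcal I\ge C_{\rm AP}(\rho)-\delta$, then
$$\int_{-1/2}^{1/2}(\sqrt\Phi-1)^2\le C\delta.\tag{26}$$

*Proof:* Call $(i,n)$ *interior* if $n/R_i$ lies in the window. Stream $i$ has $R_iN+O(1)$ interior indices. The full sample sequence of any translate of $g_i$ has energy $E_i$ and a transform of modulus $|\hat g_i|$.

The sample energy of interior pulses outside the window, together with that of all other pulses inside it, is at most
$$\sum_iC(R_i+1)\sum_{d\in\mathbb Z}\min\{N,|d|+1\}\max_{[d,d+1]}g_i^2=o(N).\tag{27}$$
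Here $\sum_d\max_{[d,d+1]}g_i^2$ is finite because $g_i,g_i'\in\mathcal L_2$.

For independent $\mathbf U,\mathbf V,\mathbf Z$, the chain rule and data processing give
$$I(\mathbf U+\mathbf V;\mathbf U+\mathbf V+\mathbf Z)\le I(\mathbf U;\mathbf U+\mathbf Z)+I(\mathbf V;\mathbf V+\mathbf Z).$$
Apply this to the interior terms $X_{i,n}\mathbf v_{i,n}$ with $i\in\mathcal A$ and to the remainder of $\mathbf X$. The remainder has energy $N\sum_{i\notin\mathcal A}P_i+o(N)$, which proves (25).

Let $\mathbf K$ be the covariance of $\mathbf X$, let $\mathbf e_f=N^{-1/2}(e^{2\pi\mathrm jfm})_m$, and let $\Phi_N(f)=\mathbf e_f^*\mathbf K\mathbf e_f$. The Gaussian bound and Jensen's inequality give
$$\frac1NI(\mathbf X;\mathbf Y)\le\frac12\int\mathbf e_f^*\log(\mathbf I+\rho\mathbf K)\,\mathbf e_f\,df\le\int C_{\rm AP}(\rho\Phi_N)\,df.$$
By (27), $\Phi_N\to\Phi$ in $\mathcal L_1$. So $y=(1+\rho\Phi)/(1+\rho)$ satisfies $\int\log y\ge-2\delta$ and $\int y\le1$. It follows that
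$$\int(\sqrt y-1)^2\le\int(y-1-\log y)\le2\delta.$$
Since $|\sqrt y-1|=\tau|\Phi-1|/(\sqrt y+1)\ge\frac\tau2|\sqrt\Phi-1|$, we obtain (26). ∎

Fast or overlapping streams with small alphabets might look Gaussian through the central limit theorem. To limit this effect we use Sapogov's truncation argument for the stability of Cramér's decomposition theorem [15].

*Lemma 6:* Let $U$ and $V$ be independent, with $|U|\le b$ and ${\rm Var}\,U=\alpha^2$. If $T\ge4$ and $d_{\rm TV}(U+V,Z_0)\le e^{-T^2}$, then
$$b\ge T\min\{1,\alpha^2/20\}.$$

*Proof:* Assume $b\le T$. Then $\Pr(|V|>3T)\le\Pr(|U+V|>2T)\le2e^{-T^2}$. Let $V'=V1_{\{|V|\le3T\}}$. We have $|U+V'|\le4T$ and $d_{\rm TV}(U+V',Z_0)\le3e^{-T^2}$. For complex $|z|\le T/5$,
$$\big|\mathbf Ee^{z(U+V')}-e^{z^2/2}\big|\le6e^{-T^2}e^{4T^2/5}+\mathbf E\big[|e^{zZ_0}|;\,|Z_0|>4T\big]\le7e^{-T^2/5}.$$
This is less than $e^{-T^2/50}\le|e^{z^2/2}|$. By independence, $\mathbf Ee^{zU}$ therefore has no zero in the disc.

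Its logarithm is analytic there, vanishes at zero, and has real part at most $bT/5$. Carathéodory's coefficient inequality bounds its second Taylor coefficient, $\alpha^2/2$, by $2(bT/5)/(T/5)^2=10b/T$. ∎

*Lemma 7:* Suppose $\mathcal I\ge C_{\rm AP}(\rho)-\delta$ and $r\le L^4$. Every stream with $P_i\ge\delta^{1/8}$ satisfies $a_i^2R_i\ge cLP_i$.

*Proof:* Apply (25) with $\mathcal A=\{i\}$. Since $C_{\rm AP}(\rho)-C_{\rm AP}(\rho(1-P_i))\ge\tau P_i/2$,
$$\tau P_i\le2\delta+R_i\log(1+\rho E_i).$$
Division by $P_i$ gives $\log(1+\rho E_i)/E_i\ge\tau/2$. Thus $E_i\le C$ and $R_i\ge cP_i$.

Let $\gamma_N$ be the standard Gaussian law on $\mathbb R^N$. Since $\tau\,\mathbf E\|\mathbf Y\|^2\le N+o(N)$, there are arbitrarily large $N$ with
$$D(\sqrt\tau\,\mathbf Y\|\gamma_N)\le NC_{\rm AP}(\rho)-I(\mathbf X;\mathbf Y)+o(N)\le2\delta N.$$
For large $N$, (27) shows that at least $R_iN/2$ indices $n$ have $\|\mathbf v_{i,n}\|^2\ge E_i/2$. For these, put $\boldsymbol\psi_n=\mathbf v_{i,n}/\|\mathbf v_{i,n}\|$.

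The matrix $(g_i(m-n/R_i))_{m,n}$ has absolute row sums at most $\sqrt r$, by (16). By Bernstein's inequality and (24), its absolute column sums are at most
$$\|g_i\|_1+\|g_i'\|_1\le(1+\pi)\sqrt r/R_i.$$
Schur's test therefore gives $\sum_n\boldsymbol\psi_n\boldsymbol\psi_n^{\mathsf T}\preceq(9r/P_i)\mathbf I$.

We use the entropy form of the geometric Brascamp–Lieb inequality [16]: for unit vectors with $\sum\boldsymbol\psi_n\boldsymbol\psi_n^{\mathsf T}\preceq\beta\mathbf I$ and any random vector $\mathbf U$,
$$\sum_nD(\boldsymbol\psi_n^{\mathsf T}\mathbf U\|\gamma_1)\le\beta\,D(\mathbf U\|\gamma_N).$$
It shows that some $n$ satisfies
$$D(\sqrt\tau\,\boldsymbol\psi_n^{\mathsf T}\mathbf Y\|\gamma_1)\le\frac{36r\delta}{P_iR_i}\le CL^4\delta^{3/4}\le\delta^{1/2}.$$
By Pinsker's inequality, this variable is within $\delta^{1/4}$ of $Z_0$ in total variation. It has the form $\alpha X_{i,n}+V$, with $V$ independent of $X_{i,n}$ and $\tau E_i/2\le\alpha^2\le E_i\le C$. Lemma 6 with $T=\sqrt L/2$ gives $\alpha a_i\ge c\sqrt L\,\alpha^2$, so $a_i^2\ge cLE_i$. ∎

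### D. PAPR Required by $k$ Pulses

The next proof shows that a stream can cover distances from the band edge only up to about its own power. With $k$ streams this forces a tower of $k$ scales.

*Proposition 4:* For every $\rho>0$ there are $c,C,\delta_0>0$ such that, for all $k\ge1$ and $0<\delta<\delta_0$,
$$c\,L\,L_k^2\le r_k(\delta)\le r_k^{\rm N}(\delta)\le C\,L\,L_k^2.\tag{28}$$

*Proof:* The upper bound follows from (5) and (23). For the lower bound, consider an ensemble with gap at most $\delta$. We may assume $r\le L^4$, since otherwise there is nothing to prove. Order the streams so that $P_1\ge\dots\ge P_k$, adding zero pulses if necessary. Put
$$\mu_i(\xi)=\sqrt{R_i}\,|\hat g_i(\tfrac12-\xi)|,\qquad H_i=\int_0^{1/3}\mu_iw.$$
By (10) and (24),
$$\sqrt r\ge\frac4{\pi^2}\sum_ia_i\sqrt{R_i}\,H_i.\tag{29}$$

For $0\le i\le k$ let
$$Q_i=\delta+P_{i+1}+\dots+P_k\le2,\qquad\ell_i=\log(1/Q_i).$$
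In particular $\ell_k=L$. Pointwise in $\xi$,
$$\mu_1+\dots+\mu_i\ge\sqrt{\Phi(\tfrac12-\xi)}-\big(\mu_{i+1}^2+\dots+\mu_k^2\big)^{1/2}.$$
Since $\int\mu_l^2\le P_l$, (26) allows us to apply (12) with $q=Q_i$. For a constant $C_1\ge1$ this gives
$$H_1+\dots+H_i\ge\ell_i-C_1.\tag{30}$$

Let $\sigma=\max\{1,\sqrt{r/L}\}$. We claim that, for a constant $C_2\ge5$,
$$\ell_i\le C_2\,\sigma\,e^{\ell_{i-1}/2},\qquad1\le i\le k.\tag{31}$$
This is immediate if $\ell_i\le2C_1$, so suppose $\ell_i>2C_1$.

- If $P_i\ge\delta^{1/8}$, Lemma 7 applies to streams $1,\dots,i$. Then (29) and (30) give $\sigma\ge c\sqrt{P_i}\,\ell_i$.
- If $P_i<\delta^{1/8}$, then $P_i\le e^{-\ell_i/8}\le C/\ell_i^2$.

In both cases $e^{-\ell_{i-1}}=P_i+e^{-\ell_i}\le C\sigma^2/\ell_i^2$, which is (31).

Put $y_i=\ell_i/2+\log(C_2\sigma)\ge1$. Then (31) reads $\ell_i\le e^{y_{i-1}}$. Since $\log x\le x/(2\sqrt2)$ for $x\ge5$, we also have $\log(C_2\sigma)\le\frac12e^{y_{i-1}}$, and so $y_i\le e^{y_{i-1}}$. For $k\ge2$, starting from $L_1=\ell_k$, we obtain in turn $L_2\le y_{k-1}$, $L_3\le y_{k-2}$, and finally $L_k\le y_1$. Thus
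$$\ell_1=L_1\quad(k=1),\qquad\ell_1\ge2L_k-2\log(C_2\sigma)\quad(k\ge2).\tag{32}$$

By (26), $Q_0\ge\int\Phi\ge\frac12$, so (31) gives $\ell_1\le C\sigma$. With (32) this yields $L_k\le C\sigma$. Finally, the DTGC upper bound gives $r\ge r_{\rm DT}(\delta)\ge cL$, so $\sigma\le C\sqrt{r/L}$. No constant in the argument depends on $k$. ∎

*Proposition 5:* For every fixed $k\ge1$ and $\rho>0$,
$$\lim_{\delta\to0}\frac{r_k^{\rm N}(\delta)}{s_k^2\,r_{\rm DT}(\delta)}=1.\tag{33}$$

*Proof:* Since $L_k\to\infty$, the upper bound is (23). For the lower bound, take ensembles with $\sum R_i\le1$, gap at most $\delta$ and $r\le r_k^{\rm N}(\delta)+1$. By (28), $r\le L^4$ and $\sigma\le CL_k$. So (30) and (32) give
$$\frac4{\pi^2}H_1\ge(1-o(1))\,s_k.\tag{34}$$

By (32), $Q_1\to0$. With (26) this shows $P_1\to1$. Then (25) with $\mathcal A=\{1\}$ gives
$$R_1\log(1+\rho/R_1)\ge\log(1+\rho)-o(1).$$
The left side is strictly increasing in $R_1$, and $R_1\le1$. Hence $R_1\to1$ and $E_1\to1$.

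Now apply (25) with all streams. By concavity and $\sum R_i\le1$, we have $\sum R_iC_{\rm AP}(\rho E_i)\le C_{\rm AP}(\rho)$. Therefore
$$R_1\big[C_{\rm AP}(\rho E_1)-I_1(\rho E_1)\big]\le\delta.$$
By Lemma 3,
$$a_1^2\ge r_{\rm DT}(\delta/R_1,\rho E_1)=(1+o(1))\,r_{\rm DT}(\delta,\rho).$$
Substituting this and (34) into the first term of (29) proves (33). ∎

*Corollary:* Fix $\rho>0$ and a sufficiently large constant $B$. As $\delta\to0$, the least $k$ with $r_k(\delta)\le B\,r_{\rm DT}(\delta)$ is $\log^*(1/\delta)+O(1)$, where the $O(1)$ depends on $\rho$ and $B$.

*Proof:* By (5) and (28), the inequality holds when $L_k=1$, and it forces $L_k\le C\sqrt B$. A bounded number of further logarithms reduces $C\sqrt B$ to one. ∎

## IV. Conclusion

We have determined the PAPR that $k$ independent PAM streams with symmetric symbols need to approach Shannon's formula at a fixed SNR. The answer is asymptotically exact, relative to the DTGC, for total symbol rates up to the Nyquist rate, and exact up to constant factors for all rates. The unbounded part of the penalty comes from the band edge, and each added pulse replaces it by its logarithm. For a single pulse, nonlinear phase gives an asymptotic gain of 3.92 dB in the bound of [3] over all pulses with nonnegative spectrum.

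These results are asymptotic, and we do not claim better numerical capacity bounds at moderate PAPR. The best pulse at a given finite $r$ remains unknown. We also do not know whether signaling faster than the Nyquist rate can improve the constants in (7).
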